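# Minimax Prediction of Correlated Equilibria in Markov Games Without Knowing the Payoffs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ziebart, Bagnell and Dey proposed predicting rational play in a Markov game with the correlated equilibrium of maximum causal entropy, in order to minimize worst-case log-loss. We show that the minimax loss can be approached in every Markov game by a single polynomial-time predictor that is told neither the utilities nor the transition probabilities. Consider $N$ agents, $|S|$ states, $|A|$ joint actions and horizon $T$. Against all history-dependent $\delta$-correlated equilibria, the predictor's worst-case loss is within $\tilde O(|S|(N|A|)^{1/3}(T/\delta)^{2/3})$ of the best possible with full knowledge of the game. In discounted games, the excess is logarithmic in $T$ if the benchmark is given a little extra incentive slack. No ergodicity or strict feasibility is assumed. In contrast, approximating the maximum causal entropy itself is PSPACE-hard. We also show that the original minimax theorem fails for Markov equilibria, and we give a valid form of it.

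**Keywords:** correlated equilibria, causal entropy, universal prediction

## 1. INTRODUCTION

An observer who believes that a group of agents is rational still does not know what they will do, because a game usually has many correlated equilibria (CE) [4]. A cautious observer can choose the forecast whose worst log-loss over all equilibria is smallest. In a normal-form game, that forecast is the CE of maximum entropy [10, 15]. Ziebart, Bagnell and Dey [23] carried this idea to Markov games through the maximum causal entropy correlated equilibrium (MCECE). Their central guarantee [23, Theorem 11] states that the MCECE is a minimax predictor. The approach requires the whole game to be known, and they left unknown utilities and approximately rational agents as open problems.

We introduce a predictor that handles both. It uses only the action sets and the horizon, yet its worst-case loss per step approaches the minimax value in every Markov game. Its running time and its excess loss are polynomial in the size of the game, for any number of agents. The general algorithms known for optimizing over history-dependent equilibria need the full game and take time exponential in the number of agents [9].

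The predictor itself is a classical one from data compression. Our contribution is the theorem that makes it nearly minimax. Any equilibrium can be converted into an approximate equilibrium whose causal entropy is almost as large as the predictor's loss on the original. Whenever the predictor does badly, then, there is an approximate equilibrium on which every predictor does about as badly.

Section 3 states the predictive guarantees, and Section 4 presents the predictor and the conversion theorem. Section 5 shows that computing the MCECE is intractable and that efficient predictors must incur some excess loss. Proofs are in the appendix.

## 2. BACKGROUND

We begin with the game-theoretic and information-theoretic notions that the results use, and with the closest earlier work.

### 2.1 Games and Equilibria

**Definition 1.** A **Markov game** has $N$ agents, a finite state set $S$, an initial state $s^1$, and finite joint action sets $A(s)=\prod_i A_i(s)$. Its transition probabilities are $P(s'|s,a)$ and its utilities are $u_i(s,a)\in[0,1]$. We write $|A|=\max_s|A(s)|$ and assume $|A|\ge2$.

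- In a **finite-horizon** game, play ends after $T$ steps.
- In a **discounted** game, play ends after each step independently with probability $1/T$.

In the second model, expected sums are discounted sums with $\gamma=1-1/T$. This applies to both utility and log-loss.

A **history** $h$ lists the states, recommended joint actions and played joint actions so far. It ends in a state $s(h)$ at step $t(h)$, and it is **terminal** if play has ended. A **strategy profile** $\pi$ draws a recommendation $a\sim\pi(\cdot|h)$ at each nonterminal history. Agent $i$ sees $h$ and $a_i$, and then acts. This is extensive-form correlation [20], in the form used in [9]. We write $P_\pi$ and $\mathbb E_\pi$ for play in which everyone obeys.

Let $V_i(h)$ be agent $i$'s expected remaining utility under obedience. Let $G_i(h)$ be the supremum of her expected gain over all plans of unilateral deviation from $h$ onward. Both lie in $[0,T]$ and vanish at terminal histories. Define $V_i(h,a_i)$ and $G_i(h,a_i)$ in the same way, conditional on a recommendation $a_i$ of positive probability.

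**Definition 2.** A profile is a **$\delta$-CE** if $G_i(s^1)\le\delta T$ for all $i$. It is a **sub-game $\delta$-CE** if $G_i(h,a_i)\le\delta T$ for all $i$, $h$ and $a_i$.

The second condition implies the first. A **Markov CE**, the notion of [23], is a sub-game $0$-CE that depends only on the current state and step. One always exists, by backward induction or by Fink's theorem that finite discounted games have stationary equilibria [8].

Algorithms that optimize over history-dependent equilibria usually track sets of attainable continuation values [1, 13, 14]. Gan and Majumdar [9] optimize a linear objective to accuracy $\epsilon$, with incentive slack $\delta$, in time polynomial in $(\epsilon\delta(1-\gamma))^{-(N+1)}$. They obtain polynomial dependence on $N$ for turn-based games with a constant discount factor. Logarithmic dependence on the accuracy is known for two-agent turn-taking games [22]. Recent work finds one equilibrium of the stronger normal-form kind, again in time exponential in $N$ [3]. These algorithms take the utilities as input and do not address prediction.

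### 2.2 Entropy, Prediction, and Gambling

**Definition 3.** A **predictor** $q$ assigns probabilities to the next joint action, given the states and actions so far. Its **log-loss** against $\pi$ is
$$\mathrm{Loss}(q,\pi)=\mathbb E_\pi\sum_t-\ln q(a^t\,|\,s^{1:t},a^{1:t-1}).$$
The **causal entropy** of $\pi$ is $H(\pi)=\mathrm{Loss}(\pi,\pi)$. Its suprema over all $\delta$-CE and over all sub-game $\delta$-CE are denoted $H_\delta$ and $H^{\rm sub}_\delta$.

Gibbs' inequality gives $\mathrm{Loss}(q,\pi)\ge H(\pi)$. So every predictor, whatever it knows and however long it runs, satisfies
$$\sup_{\pi\ \delta\text{-CE}}\mathrm{Loss}(q,\pi)\ \ge\ H_\delta, \tag{1}$$
and likewise for sub-game equilibria. Also $0\le H_\delta^{\rm sub}\le H_\delta\le T\ln|A|$.

Suppose every state has $|A|$ joint actions, and a gambler bets in proportion to $q$ at fair uniform odds. Her expected log-wealth then grows by $T\ln|A|-\mathrm{Loss}(q,\pi)$ [6]. Each loss bound below is therefore also a growth guarantee.

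### 2.3 Maximum Causal Entropy Correlated Equilibria

The MCECE of [23] maximizes $H$ over Markov CE. The proof of its minimax property exchanges an infimum and a supremum. That exchange relies on convexity, which the laws of Markov CE lack, and the conclusion can fail.

**Example 4.** Let $T=2$. Agent 1 first chooses Left or Right. Left leads to a state with no choices. Right leads to a state where agent 2 has three actions, which pay agent 1 the amounts $0$, $1$ and $1$. All other utilities are zero.

A Markov CE can recommend Left only if agent 2 surely takes her first action, and then its entropy is at most $\ln2$. The MCECE therefore plays Right followed by a uniform action, with entropy $\ln3$. But Left, supported by agent 2's first action, is also a Markov CE, and the MCECE has infinite loss against it. The predictor that is uniform on the four possible plays always loses $\ln4$.

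The same example works with identical action sets in all states, after padding them with strictly dominated copies of actions.

## 3. MINIMAX PREDICTION WITHOUT PAYOFFS

Allowing profiles to remember their recommendations restores convexity. The classical maximum entropy argument then gives a valid form of the guarantee of [23].

**THEOREM 5** (*extension of* [10, 19]). *In a finite-horizon game, for every $\delta\ge0$, some $\delta$-CE $\pi^*$ attains $H_\delta$. It satisfies $\mathrm{Loss}(\pi^*,\pi)\le H_\delta$ for every $\delta$-CE $\pi$. The same holds for sub-game $\delta$-CE and $H^{\rm sub}_\delta$.*

This predictor depends on the entire game, and Section 5 shows that it is intractable. Our main theorem approaches its guarantee without either drawback. Put
$$\Gamma=N|S|^3|A|,$$
and let $Q$ be the predictor of Algorithm 1 in Section 4. It depends only on $T$ and the action sets, and it uses $O(t|A|)$ arithmetic operations at step $t$.

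**THEOREM 6.** *There is an absolute constant $C$ such that the following holds for every Markov game, every $\delta\ge0$, every $\epsilon\in(0,1]$ and every $\delta$-CE $\pi$. If the game is discounted, then*
$$\mathrm{Loss}(Q,\pi)\le H_{\delta+\epsilon}+\frac{C\,\Gamma\ln(T+1)}{\epsilon^2}. \tag{2}$$
*If it has a finite horizon, then*
$$\mathrm{Loss}(Q,\pi)\le H_{\delta+\epsilon}+\epsilon T\ln|A|+\frac{C\,\Gamma\ln(T+1)\ln(4/\epsilon)}{\epsilon^2}. \tag{3}$$
*If $\pi$ is a sub-game $\delta$-CE, both bounds hold with $H^{\rm sub}_{\delta+\epsilon}$ in place of $H_{\delta+\epsilon}$.*

Taking $\delta=0$ covers all exact equilibria, including the Markov CE. Since $Q$ does not depend on $\delta$ or $\epsilon$, it adapts to the agents' actual degree of rationality.

Like the guarantee of [9], Theorem 6 uses different incentive slacks on its two sides. For $\delta$-CE with $\delta>0$, the difference can be removed.

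**COROLLARY 7.** *In either model, if $0<\delta\le1$ and $T\ge\Gamma/\delta^2$, then*
$$\sup_{\pi\ \delta\text{-CE}}\mathrm{Loss}(Q,\pi)\le\inf_q\sup_{\pi\ \delta\text{-CE}}\mathrm{Loss}(q,\pi)+O\!\left(\Gamma^{1/3}(T/\delta)^{2/3}\ln^2T\right).$$
*For sub-game $\delta$-CE and $T\ge\Gamma$, the corresponding excess, averaged over $\delta\in[0,1]$, is $O(\Gamma^{1/3}T^{2/3}\ln^2T)$. The implied constants are absolute.*

The infimum includes all predictors designed for the particular game. In long games, knowing the utilities and dynamics thus saves only a vanishing amount of worst-case loss per step.

## 4. PREDICTOR CONSTRUCTION

The predictor counts joint actions in each state and hedges over the times at which to restart the counts. This construction is due to Willems [21]; see also Herbster and Warmuth [11]. Let $n_{r,t}(s,a)$ count the occurrences of $(s,a)$ in steps $r,\dots,t-1$, and let $n_{r,t}(s)=\sum_a n_{r,t}(s,a)$.

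**Algorithm 1** Prediction with restarted counts

1. Set $\rho\leftarrow1/(T+1)$ and $w_1\leftarrow1$. Repeat lines 2–4 at each step $t$.
2. For $r\le t$, set $q_r(a)\leftarrow\dfrac{1+n_{r,t}(s^t,a)}{|A(s^t)|+n_{r,t}(s^t)}$.
3. Predict $Q(a)=\sum_{r\le t}w_rq_r(a)$, and observe $a^t$.
4. For $r\le t$, set $w_r\leftarrow(1-\rho)w_rq_r(a^t)/Q(a^t)$. Set $w_{t+1}\leftarrow\rho$.

A **stationary policy** $\sigma$ assigns a distribution $\sigma(\cdot|s)$ over joint actions to each state. The following bound is standard.

**LEMMA 8.** *Cut any play of length $n$ into intervals $J_1,\dots,J_K$, and choose any stationary policies $\sigma_1,\dots,\sigma_K$. The log-loss of $Q$ on this play is at most*
$$\sum_{k=1}^K\Big[\sum_{t\in J_k}-\ln\sigma_k(a^t|s^t)+|S|(|A|-1)\ln(|J_k|+1)+\ln(T+1)\Big]+\frac nT.$$

Equilibrium play need not be close to piecewise stationary. The loss of the best such description can therefore be far larger than $H(\pi)$. Our main technical result bounds it by the entropy of a different equilibrium.

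**THEOREM 9.** *Let $\pi$ be a $\delta$-CE and let $\epsilon\in(0,1]$. Obedient play can be cut at stopping times into intervals $J_1,\dots,J_K$, with a stationary policy $\sigma_k$ fixed at the start of $J_k$, so that the following holds. Put*
$$\bar H=\mathbb E_\pi\sum_k\sum_{t\in J_k}-\ln\sigma_k(a^t|s^t).$$
*There is a $(\delta+\epsilon)$-CE $\pi'$ such that, in a discounted game,*
$$\mathbb E_\pi K\le1+\frac{1152N|S|^2}{\epsilon^2},\qquad \bar H\le H(\pi'),$$
*and in a finite-horizon game,*
$$\mathbb E_\pi K\le1+\frac{1152N|S|^2+10^5|S|\ln(4/\epsilon)}{\epsilon^2},\qquad \bar H\le H(\pi')+\epsilon T\ln|A|.$$
*If $\pi$ is a sub-game $\delta$-CE, then $\pi'$ is a sub-game $(\delta+\epsilon)$-CE.*

The proof starts a new interval whenever a continuation value or a deviation gain has moved appreciably. These quantities are bounded supermartingales. The expected number of such moves is therefore linear in $N$, although the quantities range over a space of dimension $2N$. Within an interval, $\pi'$ repeatedly forgets its history and draws a fresh one with the same current state. This makes its recommendations stationary and supplies the entropy.

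It is classical that forgetting of this kind preserves expected visit counts [2, 7]. That preserves values only at the start of an interval, whereas incentives depend on values at every step. The key estimate, Lemma 13, shows that forgetting enlarges the variation of values by a factor of at most $2|S|$, however long the interval is and however slowly the game mixes.

Two earlier results are related. Rosenberg, Solan and Vieille [16] imitate the transition counts of a sequence with a piecewise homogeneous Markov chain. Solan [18] constructs a stationary correlated strategy that gives each agent nearly her min-max value. Theorem 9 differs in preserving the incentives of an arbitrary given equilibrium while controlling entropy.

## 5. COMPLEXITY EVALUATION

We now ask whether an observer who knows the game could do better by computing the MCECE. Optimizing over extensive-form CE is NP-complete on game trees [5, 20]. Optimizing over stationary CE is NP-hard even approximately [9]. For Markov games we obtain a stronger obstruction, which persists under both history dependence and slack. The reduction uses outside options, as in [9], and separate agents for the variables, as in [5].

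**THEOREM 10.** *Fix an integer $k\ge2$. Consider finite-horizon games with $N\le|S|$, $|A|\le3$ and $T=|S|^k$, and let $\delta=1/(100|S|^3)$.*

*(a) It is PSPACE-hard to distinguish $H_0^{\rm sub}\ge T/3$ from $H_\delta\le T/5$.*

*(b) Assume the randomized exponential time hypothesis. Then no polynomial-time predictor, even one given the whole game, has loss at most $H_\delta+o(|S|)$ against every sub-game $0$-CE of every such game.*

The entropy of a profile with efficiently computable probabilities can be estimated by simulation. So, unless $\mathrm{PSPACE}=\mathrm{BPP}$, part (a) rules out efficiently computing a $\delta$-CE whose entropy is at least $H^{\rm sub}_0-T/10$. Yet for $k\ge11$, Corollary 7 shows that $Q$ is within $o(T)$ of minimax on the same games. The minimax loss can thus be nearly achieved where it cannot even be estimated. Part (b) shows that the excess in Theorem 6 must grow with the size of the game.

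## 6. CONCLUSIONS

We asked how much an observer must know and compute to obtain the worst-case guarantee of a maximum causal entropy equilibrium. For approximate equilibria, and horizons beyond a polynomial in the game size and inverse slack, restarted counts suffice. No knowledge of utilities or dynamics is needed.

The guarantee has limits. For exact equilibria we compare with $H_\epsilon$, which can be much larger than $H_0$. We do not treat discounted utilities combined with undiscounted loss. We also do not know whether the factor $|S|^3$ or the exponent $2/3$ is optimal.

## APPENDIX

## A. PROOFS OF THEOREMS

A **mediator** issues recommendations using the history and private random draws. It induces a profile $\pi'$, in which $\pi'(\cdot|h)$ is the conditional law of the recommendation given $h$. At histories that the mediator cannot produce under any behavior of the agents, $\pi'$ follows a fixed Markov CE.

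**LEMMA 11.** *The mediator and $\pi'$ generate the same law of play. If a bound of Definition 2 holds for an agent who is also shown some of the private draws, then it holds for $\pi'$. Moreover, $H(\pi')$ is at least the expected sum of the entropies of the recommendations, each conditioned on the history and on the draws of earlier steps.*

*Proof.* Agents' plans do not use the private draws. The posterior law of the draws given $h$ is therefore the same for all plans, which gives the first claim.

An informed agent can follow any uninformed plan. The gain of that plan under $\pi'$ is a posterior average of its informed gains. A history that the mediator cannot produce has only extensions of the same kind, and there the Markov CE allows no gain. The last claim holds because conditioning does not increase entropy. □

**THEOREM 5** (*Proof*). Profiles form a finite product of simplices. Each pure deviation plan imposes a weak polynomial inequality, after multiplication by $\pi(a_i|h)$ in the sub-game case. Both classes are therefore compact, and the continuous function $H$ has a maximizer $\pi^*$.

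Take any $\pi$ in the class. Let $\pi_\theta$ be induced by privately choosing $\pi$ with probability $\theta\in(0,1)$ and $\pi^*$ otherwise. By Lemma 11, $\pi_\theta$ is in the class. Hence
$$H(\pi^*)\ge H(\pi_\theta)=(1-\theta)\mathrm{Loss}(\pi_\theta,\pi^*)+\theta\,\mathrm{Loss}(\pi_\theta,\pi)\ge(1-\theta)H(\pi^*)+\theta\,\mathrm{Loss}(\pi_\theta,\pi).$$
Thus $\mathrm{Loss}(\pi_\theta,\pi)\le H(\pi^*)$. Along a play, the product of the action probabilities of $\pi_\theta$ is the $\theta$-mixture of the products for $\pi$ and $\pi^*$. Letting $\theta\to0$ proves the claim. □

**LEMMA 8** (*Proof*). The predictor $Q$ is the Bayesian mixture in which the counts restart independently with probability $\rho$ after each step. The given partition has prior probability
$$\rho^{K-1}(1-\rho)^{n-K}\ge(T+1)^{-K}e^{-n/T}.$$
Fix an interval and a state with $d$ actions that is visited $m$ times in it, with action counts $m_1,\dots,m_d$. The counting rule gives those actions probability
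$$\binom{m+d-1}{d-1}^{-1}\binom{m}{m_1,\dots,m_d}^{-1}.$$
The first factor is at least $(m+1)^{-(d-1)}$. The second is at least the probability of the same sequence under any i.i.d. law. Multiply over states and intervals. □

**THEOREM 9** (*Proof*). Set $\eta=\epsilon T/(24|S|)$. In a discounted game set $L=D=\infty$. In a finite-horizon game set
$$D=\frac{\epsilon T}8,\qquad L=\frac{\epsilon^2T}{10^5|S|\ln(4/\epsilon)}.$$
Call a history **obedient** if it has positive probability under $P_\pi$. Let $\mathcal F=\{V_i,G_i:i\le N\}$.

*Step 1: Segments.* We partition the nonterminal obedient histories into **segments** $I(g)$, each with a first element $g$ called its **root**. The initial history is a root. If $h\in I(g)$, a nonterminal obedient successor $y$ of $h$ also belongs to $I(g)$ when
$$t(y)-t(g)\le L\quad\text{and}\quad|f(y)-f(g)|\le\eta\ \text{ for all }f\in\mathcal F.$$
Otherwise $y$ is a new root. The intervals $J_k$ are the periods that play spends in successive segments.

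Every $f\in\mathcal F$ is a supermartingale under $P_\pi$. For $V_i$, this holds because utilities are nonnegative. For $G_i$, it holds because the agent may obey once and deviate afterward.

Let $X_k$ be the value of $f$ at the $k$th root, or $0$ if there is no such root. By optional stopping, $X_k$ is a supermartingale in $[0,T]$. Sum the identity
$$(X_{k+1}-X_k)^2=X_{k+1}^2-X_k^2+2X_k(X_k-X_{k+1})$$
and take expectations. This gives
$$\mathbb E\sum_{k\le m}(X_{k+1}-X_k)^2\le\mathbb E[X_{m+1}^2-2TX_{m+1}]+2TX_1-X_1^2\le T^2.$$
Each root after the first follows either a change of more than $\eta$ in some $f$ or an interval longer than $L$. Therefore
$$\mathbb E_\pi K\le1+2NT^2/\eta^2+T/L,$$
which is the stated bound in both models.

*Step 2: Redrawing histories.* For $h\in I(g)$, put $p(h)=P_\pi(h|g)$, and define
$$x_g(s)=\sum_{h\in I(g):\,s(h)=s}p(h),\qquad \sigma_g(a|s)=\sum_{h\in I(g):\,s(h)=s}\frac{p(h)}{x_g(s)}\,\pi(a|h).$$
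Here $\sum_sx_g(s)\le T$, and $\sigma_g(\cdot|s)$ is arbitrary when $x_g(s)=0$. An interval with root $g$ is assigned the policy $\sigma_g$.

The **free process** stores an obedient history $y$, initially $s^1$. If $y\in I(g)$, one step consists of two operations:

1. Redraw: choose $h\in I(g)$ with $s(h)=s(y)$, with probability $p(h)/x_g(s(y))$.
2. Generate an obedient successor $y'$ of $h$ according to $P_\pi$, and store it.

The process ends when the stored history is terminal.

**LEMMA 12.** *Started at a root $g$, the free process draws each nonterminal obedient extension $h$ of $g$ exactly $P_\pi(h|g)$ times in expectation.*

*Proof.* While the process stays in $I(g)$, its states form a substochastic chain $M$ on $\{s:x_g(s)>0\}$. The quantity $x_g(s)M(s,s')$ is the total $p$-mass of the histories in $I(g)\setminus\{g\}$ that have state $s'$ and whose parent has state $s$. Hence
$$x_g=\mathbf 1_{s(g)}+x_gM.$$
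Iterating gives $\sum_j\mathbf 1_{s(g)}M^j\le x_g$. Every state of the chain is reachable from $s(g)$, so $M^j\to0$ and equality holds.

Thus $x_g$ is the vector of expected visits, and each $h\in I(g)$ is drawn $p(h)$ times in expectation. Consequently each next root $g'$ is reached with probability $P_\pi(g'|g)$. Induction over roots completes the proof. □

In particular, the free process started at $s^1$ has expected length $T$. It stores each obedient history with positive probability, so its expected length is finite from every such history.

Let $f$ be a bounded function on obedient histories that vanishes at terminal ones. Put
$$c_f(h)=f(h)-\mathbb E_\pi[f(y')\,|\,h],$$
where $y'$ is the successor of $h$. Let $\hat f(y)$ be the expected sum of $c_f$ over the histories drawn by the free process started at $y$.

**LEMMA 13.** *We have $\hat f(g)=f(g)$ at every root $g$. If $|f(h)-f(g)|\le\theta$ throughout $I(g)$, then*
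$$|\hat f(y)-f(g)|\le2(|S|-1)\theta\qquad\text{for all }y\in I(g).$$

*Proof.* The first claim follows from Lemma 12 by telescoping. So $e=\hat f-f$ vanishes at roots and at terminal histories.

On $I(g)$, the value $\hat f(y)$ depends only on the state. Write it as $F(s(y))$. One step of the free process gives
$$x_g(s)F(s)=\sum_{h\in I(g):\,s(h)=s}p(h)\big(f(h)+\mathbb E_\pi[e(y')\,|\,h]\big).$$
Successors outside $I(g)$ have $e=0$. Writing $y^-$ for the parent of $y$, we obtain
$$\sum_{h\in I(g):\,s(h)=s}p(h)e(h)=\sum_{y\in I(g)\setminus\{g\}:\,s(y^-)=s}p(y)e(y). \tag{4}$$

The number $f(g)=F(s(g))$ is a value of $F$. Let $\beta>\alpha\ge f(g)$ be consecutive values of $F$, and let $U=\{s:F(s)\ge\beta\}$. Then $s(g)\notin U$. Define two subsets of $I(g)\setminus\{g\}$:
$$\mathrm{In}=\{y:s(y^-)\notin U,\ s(y)\in U\},\qquad \mathrm{Out}=\{y:s(y^-)\in U,\ s(y)\notin U\}.$$
Sum (4) over $s\in U$ and cancel the common terms. This leaves
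$$\sum_{y\in\mathrm{In}}p(y)e(y)=\sum_{y\in\mathrm{Out}}p(y)e(y).$$

A play that starts outside $U$ leaves $U$ at most as often as it enters. So $p(\mathrm{Out})\le p(\mathrm{In})$, and also $p(\mathrm{In})>0$. On $\mathrm{In}$ we have $e\ge\beta-f(g)-\theta$. On $\mathrm{Out}$ we have $e\le\alpha-f(g)+\theta$, and this upper bound is nonnegative. It follows that $\beta-\alpha\le2\theta$.

There are at most $|S|-1$ gaps between values of $F$, which gives the upper bound. Applying the argument to $-f$ gives the lower bound. □

Put $\kappa=2|S|\eta=\epsilon T/12$. Lemma 13 yields
$$|\hat f-f|\le\kappa\qquad\text{for all }f\in\mathcal F. \tag{5}$$

*Step 3: The clock.* Redrawing changes the step index of the history. This matters only in finite-horizon games. Let $h^t$ be the history drawn at step $t$.

**LEMMA 14.** *In a finite-horizon game, the probability that the free process has $|t-t(h^t)|>D$ at some step $t\le T$ is at most $\epsilon/2$.*

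*Proof.* If $L<1$, segments are singletons and $t(h^t)=t$. Otherwise put $W=|S|L$, so that $1\le L\le W\le T$.

Apply Lemma 13 to $f(h)=T+1-t(h)$, for which $c_f=1$ and $\theta=L$. Let $y^t$ be the history stored before step $t$. Let $r^t$ be the step index of its root, or $T+1$ if $y^t$ is terminal. Then
$$Z^t=t-1+\hat f(y^t)-T,$$
stopped at termination or at $t=T+1$, is a martingale. It satisfies $Z^1=0$ and $|Z^t-(t-r^t)|\le2W$.

The sequence $r^t$ is nondecreasing, and $t+r^t$ grows by at most $L+2\le3W$ per step. End an epoch as soon as $t+r^t$ has grown by at least $W$, or the process stops. There are at most $2T/W+1\le3T/W$ epochs. Within each, $t-r^t$ changes by at most $4W$, so $Z^t$ changes by at most $8W$.

If $|t-t(h^t)|>D$, then $|t-r^t|>D-W$. At the start of that epoch we therefore have $|Z|>D-7W\ge D/2$. The maximal Azuma–Hoeffding inequality, applied at epoch boundaries, bounds the probability of this by
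$$2\exp\Big(-\frac{(D/2)^2}{2(3T/W)(8W)^2}\Big)=2\exp\Big(-\frac{\epsilon^2T}{98304\,W}\Big)\le\frac\epsilon2.\qquad\square$$

*Step 4: The new equilibrium.* A mediator stores a history whose last state is the true current state. At step $t$ it does the following.

1. Unless it is **frozen**, it redraws the stored history as in the free process. Call the resulting history $h^t$.
2. It recommends $a^t\sim\pi(\cdot|h^t)$.
3. It appends the recommendation, the played action and the outcome of the step to $h^t$, and stores the result.
4. If anyone disobeyed, or if $|t-t(h^t)|>D$, it becomes frozen permanently.

If the stored history becomes terminal before the real play ends, the mediator recommends fixed actions. Let $\pi'$ be the induced profile.

Consider the **virtual game**, which lasts exactly until the stored history is terminal. In the discounted model this is the real game. In the finite-horizon model, a redraw changes the step index by at most $L$, so $|t-t(h^t)|\le D+L$ at all times. The two games then differ in length by at most $D+L\le\epsilon T/4$, whatever the agents do.

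Gains from deviation in the two games therefore differ by at most $\epsilon T/2$. After the virtual game has ended, the remaining gain is at most $\epsilon T/4$. By Lemma 11, it suffices to bound the virtual gain by $\delta T+6\kappa=\delta T+\epsilon T/2$ for an agent who is shown each $h^t$.

Suppose that all agents obey throughout the virtual game. For $f\in\mathcal F$ and any position with stored history $y$, we claim that
$$\Big|\,\mathbb E\Big[\sum_{\text{remaining }t}c_f(h^t)\Big]-f(y)\Big|\le2\kappa. \tag{6}$$
If the mediator is frozen, the expectation equals $f(y)$ by telescoping. Otherwise the mediator follows the free process until it freezes or terminates, with some stored history $z$. The expectation is then $\hat f(y)+\mathbb E[f(z)-\hat f(z)]$, and (5) proves the claim.

Fix a plan of agent $i$, and let $\tau$ be the first step at which it disobeys. The mediator follows $\pi$ from $h^\tau$ onward. So the plan earns at most $V_i(h^\tau,a_i^\tau)+G_i(h^\tau,a_i^\tau)$ from that step on. The quantity $c_{V_i}$ is the expected one-step utility. Applying (6) after step $\tau$ shows that obedience earns at least $V_i(h^\tau,a_i^\tau)-2\kappa$. The gain of the plan is thus at most
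$$\mathbb E\big[\mathbf 1_{\tau<\infty}\,G_i(h^\tau,a_i^\tau)\big]+2\kappa. \tag{7}$$

Suppose $\pi$ is a sub-game $\delta$-CE. Then (7) is at most $\delta T+2\kappa$. The same argument applies conditionally on any position reached by obedience and on the current recommendation. After a disobedience the mediator simply follows $\pi$, and the gain is at most $\delta T$. Hence $\pi'$ is a sub-game $(\delta+\epsilon)$-CE.

Now suppose only that $\pi$ is a $\delta$-CE. Define
$$b(h,a_i)=G_i(h,a_i)-\mathbb E_\pi[G_i(y')\,|\,h,a_i].$$
This is nonnegative, because the agent may obey once before deviating. Its average over $a_i$ is $c_{G_i}(h)$. Regard $\tau$ as a stopping time of the obedient run. By (6), on the event $\tau<\infty$,
$$G_i(h^\tau,a_i^\tau)\le\mathbb E\Big[\sum_{t\ge\tau}b(h^t,a_i^t)\,\Big|\,\text{the agent's information at }\tau\Big]+2\kappa.$$
Take expectations, add the nonnegative terms with $t<\tau$, and apply (6) at the initial position. The expectation in (7) is then at most $G_i(s^1)+4\kappa$. The virtual gain is at most $\delta T+6\kappa$, so $\pi'$ is a $(\delta+\epsilon)$-CE.

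*Step 5: Entropy.* Write $\mathrm{Ent}$ for Shannon entropy. By the definition of $\sigma_g$,
$$\bar H=\sum_gP_\pi(g)\sum_sx_g(s)\,\mathrm{Ent}(\sigma_g(\cdot|s)).$$
Given a stored history in $I(g)$ with state $s$, the next action of the free process has law $\sigma_g(\cdot|s)$. By Lemma 12, $\bar H$ is the expected sum of these conditional entropies over the free process.

Let $\nu$ be the number of real steps at which the mediator redraws under obedience. These are the first $\nu$ steps of the free process, whose expected length is $T$. Lemma 11 gives
$$H(\pi')\ge\bar H-(T-\mathbb E\nu)\ln|A|.$$
In a discounted game, $\mathbb E\nu=T$. In a finite-horizon game, $\nu\ge T-D$ outside the event of Lemma 14, so $T-\mathbb E\nu\le D+\epsilon T/2\le\epsilon T$. □

**THEOREM 6** (*Proof*). Apply Lemma 8 to the intervals and policies of Theorem 9. Given the history at its start, an interval has expected length at most $T$. Jensen's inequality then gives $\mathbb E_\pi\sum_k\ln(|J_k|+1)\le\mathbb E_\pi[K]\ln(T+1)$. The whole play has expected length $T$. Therefore
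$$\mathrm{Loss}(Q,\pi)\le\bar H+\mathbb E_\pi[K]\,|S||A|\ln(T+1)+1.$$
Substitute the bounds of Theorem 9. Then use $H(\pi')\le H_{\delta+\epsilon}$, or $H(\pi')\le H^{\rm sub}_{\delta+\epsilon}$ in the sub-game case. □

**COROLLARY 7** (*Proof*). Privately choose a given $(\delta+\epsilon)$-CE with probability $\delta/(\delta+\epsilon)$, and a Markov CE otherwise. By Lemma 11 the result is a $\delta$-CE, and $H_\delta\ge\frac\delta{\delta+\epsilon}H_{\delta+\epsilon}$. Hence
$$H_{\delta+\epsilon}\le H_\delta+(\epsilon/\delta)\,T\ln|A|.$$
Take $\epsilon=(\Gamma\delta/T)^{1/3}$. The hypothesis gives $T^{-1/2}\le\epsilon\le\delta$ and $2\le|A|\le T$. Theorem 6 and (1) now give the first claim.

For the second claim, $0\le H^{\rm sub}_\delta\le T\ln|A|$ implies
$$\int_0^1\big(H^{\rm sub}_{\delta+\epsilon}-H^{\rm sub}_\delta\big)\,d\delta\le\epsilon T\ln|A|.$$
Integrate Theorem 6 over $\delta$ with $\epsilon=(\Gamma/T)^{1/3}$. □

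**THEOREM 10** (*Proof*). Consider a 3-CNF formula with $n$ variables and $m$ clauses. Its variables are set in order, each either by a chooser or by a fair coin. Every PSPACE language has a public-coin interactive proof with perfect completeness [17]. Encoding the verifier's final test by the Cook–Levin construction shows that it is PSPACE-hard to distinguish two cases:

- some strategy of the chooser satisfies the formula with probability $1$;
- every strategy satisfies it with probability at most $1/2$.

The game has a chooser, a gatekeeper, and one agent for each of the $2n$ literals. It proceeds as follows.

1. The gatekeeper quits or continues.
2. The variables are set in order. After each one, the agent of the literal just made false quits or continues. The state then forgets the variable's value.
3. A uniformly random clause is drawn. The chooser names one of its literals $\ell$, and play moves to an absorbing state $z_\ell$.

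If agent $i$ quits, play moves to an absorbing state $o_i$ with no choices. In each $z_\ell$, the chooser has two actions with no effect.

The chooser's utility is always $0$. Every other agent earns $1$ in every nonabsorbing state. In $o_i$, agent $i$ earns $1$ and the others earn $0$. In $z_\ell$, the agent of $\ell$ earns $0$ and the other non-choosers earn $1$. The game has $\Theta(n+m)$ states, and it is absorbed within $d=2n+3\le T/2$ steps.

Any strategy that surely satisfies the formula yields a sub-game $0$-CE. Recommend that strategy, tell everyone to continue, name a true literal, and use a Markov CE off this path. Each agent who has the option to quit already earns $1$ at every step, so no deviation gains.

Now take any $\delta$-CE. Quitting secures $1$ per step. So, for each agent, the probability that she is told to continue and then reaches an absorbing state paying her $0$ is at most $\delta T/(T-d)\le2\delta$.

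Call a play **bad** if the gatekeeper continues and then either someone quits or the completed assignment is unsatisfying. By the gatekeeper's constraint, a later quit has probability at most $2\delta$. By the literal agents' constraints, a false literal is named with probability at most $4n\delta$. An unsatisfying assignment that reaches the clause draw forces a false literal with probability at least $1/m$. Therefore
$$P_\pi(\text{bad})\le2\delta+4nm\delta\le6nm\delta\le0.06/n. \tag{8}$$

*(a)* In the first case, use the equilibrium above with uniform play in each $z_\ell$. This gives $H_0^{\rm sub}\ge(T/2)\ln2>T/3$.

In the second case, play is bad with conditional probability at least $1/2$ once the gatekeeper continues. By (8), she continues with probability at most $0.12$. Since $|S|\ge10$, we have $T\ge100$, and so
$$H_\delta\le\ln2+0.12\,T\ln3\le T/5.$$

*(b)* Let the chooser set every variable, and remove the extra action from each $z_\ell$. Suppose the formula has $Y\ge1$ satisfying assignments. Consider the equal mixture of three predictors:

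- the first predicts that the gatekeeper quits;
- the second predicts no quitting, a uniform satisfying assignment, and a uniform literal;
- the third is uniform at every step.

This mixture loses at most $\ln(9Y)$ on plays that are not bad, and at most $(d+1)\ln3$ on any play. By (8) and Gibbs' inequality, $H_\delta\le\ln Y+O(1)$.

Each satisfying assignment is played surely by some sub-game $0$-CE. A predictor with loss at most $H_\delta+R$ against all such equilibria must therefore generate each satisfying assignment with probability at least $e^{-R-O(1)}/Y$. Sampling a play from that predictor finds a satisfying assignment with probability at least $e^{-R-O(1)}$.

If the predictor runs in polynomial time and $R=o(|S|)$, repeated sampling solves 3-SAT in randomized time $2^{o(n+m)}$. By the sparsification lemma [12], this contradicts the randomized exponential time hypothesis. □
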